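\documentclass[11pt,a4paper]{article}
\usepackage{mathtools,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\wh}{\widehat}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\us}{\underline{\sigma}}

\begin{document}

\title{A Short Proof of the Convergence of EM\\ in Softmax Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A softmax mixture is a mixture of $K$ exponential tilts of the uniform distribution on $p$ points of $\RR^L$. Bing, Bunea, Niles-Weed and Wegkamp showed that, under a logarithmic separation condition, a well-initialized EM algorithm estimates its parameters at a nearly parametric rate in $O(\log N)$ iterations, given $N$ observations.

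We give a short proof of this theorem. It rests on a pointwise consequence of Bayes' formula, which controls the E-step throughout a neighborhood of the true parameter by $K$ vectors and $K$ matrices computed at the true parameter alone. There is no need for a population EM operator, a uniform law of large numbers or a covering argument. The only substantial result we quote is the matrix Bernstein inequality. The proof also enlarges the set of admissible starting values, removes a factor $\sqrt K$ from the rate, and gives the sharp dependence on the condition number up to a logarithm.
\end{abstract}

{\em Keywords:} EM algorithm, finite mixture models, mixed multinomial logit models, missing information, rates of convergence.

\tableofcontents

\section{Introduction}

\subsection{Softmax mixtures}

Let $X_1,\ldots,X_p\in\RR^L$ be observed support points, which we call the design. For $\theta\in\RR^L$, let $A_\theta$ be the probability measure that places mass
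\[
A(X_j;\theta)=\frac{\exp(\theta^\T X_j)}{\sum_{i=1}^p\exp(\theta^\T X_i)}
\]
at the $j$th point. A parameter $\omega=(\alpha,\theta_1,\ldots,\theta_K)$ consists of $K\ge2$ atoms $\theta_k\in\RR^L$ and a probability vector $\alpha$ of weights. It defines the softmax mixture
\[
\pi_\omega=\sum_{k=1}^K\alpha_kA_{\theta_k}.
\]
Given the design, the observations $Y_1,\ldots,Y_N$ are independent with law $\pi^*=\pi_{\omega^*}$, and the goal is to estimate $\omega^*$.

In econometrics this is a mixed multinomial logit model. \citet{BBNW} describe its applications and develop its estimation theory, and \citet{BBWW} study the case of one dominant component. Our subject is the main result of the first paper, its Theorem~1, on the convergence of the EM algorithm of \citet{DLR}.

\subsection{Outline and contributions}

\subsubsection{The convergence theorem (Section \ref{sec:EM}).}

Theorem~\ref{thm:main} gives the guarantee of \citet[Theorem 1]{BBNW} with the same model assumptions, sample size condition and probability, and with a smaller error bound. We make three features of the original proof explicit in the statement. The separation condition concerns the squared distance between atoms, $p$ must be large enough, and the constant in the rate depends on a condition number. Remarks~\ref{rem:sep}--\ref{rem:const} explain these points, and Appendix~\ref{app:examples} shows that the theorem fails if any of them is ignored.

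\subsubsection{The proof (Appendix \ref{app:proof}).}

The proof of \citet{BBNW}, the only earlier one that we know, follows the scheme of \citet{BWY}. It shows that the population EM operator contracts, and then compares the sample operator with it uniformly over a ball, by means of nets. Together with the treatment of the random design, this takes a dozen lemmas.

We work with the sample iteration directly. Let $g_k$ and $g_k^*$ be the posterior probabilities of component $k$ under $\omega$ and $\omega^*$, and put $\tau_k=\{g_k^*(1-g_k^*)\}^{1/2}$. For $\omega$ near $\omega^*$, Bayes' formula gives
\begin{equation}\label{eq:key}
|g_k-g_k^*|\le 4\,\tau_k\sum_{a=1}^K\tau_a\,|\ell_a|
\end{equation}
at every design point, where $\ell_a$ is the log-likelihood ratio of the $a$th weighted component. The right side depends on $\omega$ only through the functions $\ell_a$, and these are affine. By the Cauchy--Schwarz inequality, it is therefore enough to bound the sample mean of $\tau_k^2f^2$ for affine $f$. That is a statement about one random matrix of order $L+1$ for each $k$, and it does not involve $\omega$. The M-step then needs only the convexity of $x\mapsto x^2$. The design is examined only at the atoms and their pairwise midpoints.

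Several of the ideas have earlier sources. That the missing information governs the speed of EM goes back to \citet{DLR}. For Gaussian mixtures, \citet{MXJ} and \citet{MaFu} express this asymptotically through the overlap of the components, and \citet{KC} and \citet{SN} give finite-sample results under separation of order $\sqrt{\log K}$. \citet{BKL}, also for Gaussian mixtures, compare the sample operator at the current iterate with the sample operator at the truth. We use the same decomposition, with \eqref{eq:key} taking the place of their uniform convergence of derivatives. Confining concentration to the true parameter is familiar from the self-concordant analysis of convex $M$-estimators \citep{Bach,OB}. Finally, we keep two devices of \citet[Lemmas 5--8]{BBNW}: likelihood ratios are bounded near the truth, and the overlap of two components can be bounded through the tilt at their midpoint. Both are proved below in the form that we need.

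\subsection{Assumptions and notation}

We write $\nu[f]=\int f\,d\nu$, and $x$ denotes the variable of integration. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\preceq$ is the semidefinite order, and $[K]=\{1,\ldots,K\}$. The following are Assumptions 1--5 of \citet{BBNW}.

\begin{assumption}[Weights]\label{a:weights}
For all $k\in[K]$, $0<\ua\le\alpha_k^*\le\oa<1$.
\end{assumption}

\begin{assumption}[Separated atoms]\label{a:sep}
For all $a\ne k$, $\|\theta_a^*-\theta_k^*\|\ge\Delta>0$.
\end{assumption}

\begin{assumption}[Size of the atoms]\label{a:bounded}
For all $k\in[K]$, $\|\theta_k^*\|\le B$.
\end{assumption}

\begin{assumption}[Sub-Gaussian design]\label{a:design}
The points $X_1,\ldots,X_p$ are independent with a common centered law $\mu$, and $\psi(\theta):=\log\mu[e^{\theta^\T x}]\le\os^2\|\theta\|^2/2$ for all $\theta\in\RR^L$.
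\end{assumption}

\begin{assumption}[Information]\label{a:info}
For some $\us>0$, we have $\us^2I\preceq\nabla^2\psi(\theta)\preceq\os^2I$ whenever $\theta$ lies on a segment joining two true atoms.
\end{assumption}

The condition number is $\kappa=\os^2/\us^2\ge1$.

\section{Convergence of the EM algorithm}\label{sec:EM}

Section~\ref{sec:updates} recalls the algorithm, and Section~\ref{sec:rates} states and discusses the theorem.

\subsection{The iteration}\label{sec:updates}

Let $\wh\pi$ be the empirical measure of $Y_1,\ldots,Y_N$, and let $m_\theta$ and $H_\theta$ be the mean and covariance matrix of $A_\theta$. At the current value $\omega$, the E-step computes
\[
g_k(x)=\frac{\alpha_kA(x;\theta_k)}{\sum_{a=1}^K\alpha_aA(x;\theta_a)},\qquad k\in[K].
\]
The M-step maximizes exactly over the weights and takes one gradient step of size $\eta_k$ in the $k$th atom. Its output $\omega^+$ is given by
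\begin{equation}\label{eq:update}
\alpha_k^+=\wh\pi[g_k],\qquad
\theta_k^+=\theta_k+\eta_k\,\wh\pi\big[g_k\cdot(x-m_{\theta_k})\big].
\end{equation}
The EM iterates are $\wh\omega^{(t+1)}=(\wh\omega^{(t)})^+$ for $t\ge0$.

\subsection{The rate of convergence}\label{sec:rates}

Errors are measured in the distance
\[
d(\omega,\omega')=\max_{k\in[K]}\max\Big\{\os\,\|\theta_k-\theta_k'\|,\ \frac{|\alpha_k-\alpha_k'|}{\ua}\Big\}.
\]
The next theorem is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:weights}--\ref{a:info} hold and let $N,p\ge2$. Suppose that, for a sufficiently large absolute constant $C$,
\begin{align}
\us^2\Delta^2&\ge C\Big\{\log K+\log\kappa+\log\frac{\oa}{\ua}\Big\},\label{eq:sep}\\
\frac{\ua N}{\log N}&\ge C\,\frac{\oa}{\ua}\,\kappa^2\,(L+\log p)\,KL,\label{eq:N}\\
p&\ge L\exp\big(C\os B\sqrt{\log p}\big).\label{eq:p}
\end{align}
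Then the following holds on an event of probability at least $1-N^{-2}-p^{-2}$. For all step sizes $0<\eta_k\le1/(6\alpha_k^*\os^2)$, all starting values with
\begin{equation}\label{eq:init}
d(\wh\omega^{(0)},\omega^*)\le\delta\le\frac1{32\sqrt{L+\log p}},
\end{equation}
and all $t\ge0$,
\begin{equation}\label{eq:rate}
d(\wh\omega^{(t)},\omega^*)\le\phi^t\delta+64\sqrt{\frac{\kappa\,\oa L\log N}{\ua^2N}},
\end{equation}
where $\phi=\{1-\us^2\min_k(\eta_k\alpha_k^*)/16\}^{1/2}\in(0,1)$.
\end{theorem}

The largest step sizes give $\phi^2=1-1/(96\kappa)$, so the second term in \eqref{eq:rate} dominates after $O(\kappa\log N)$ iterations. Smaller steps change only $\phi$. In particular, the choice $\eta_k=1/(6\os^2)$ requires no knowledge of the weights.

\begin{remark}[Separation]\label{rem:sep}
The condition displayed in \citet[Theorem 1]{BBNW} has $\us^2\Delta$ on the left of \eqref{eq:sep}, whereas their proof needs $\exp(-\us^2\Delta^2/8)$ to be small; see their Lemma~3. The displayed condition implies \eqref{eq:sep} whenever $\Delta\ge1$, and hence whenever $\us\le1$. It is not invariant under a change of units, and Example~\ref{ex:sep} shows that it is not sufficient in general.
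\end{remark}

\begin{remark}[Number of support points]\label{rem:p}
In \citet{BBNW} the lower bound on $p$ appears in the proof. Their Lemmas 9 and 16 are applied with $\epsilon^2\log p\gtrsim\os^2B^2$ and with $(L+\log p)/p^{1-\epsilon}$ small, for some $\epsilon\in(0,1)$. Condition \eqref{eq:p} asks no more, up to an absolute constant, since it follows from $\epsilon^2\log p\ge C^2\os^2B^2$ and $L\le p^{1-\epsilon}$. Example~\ref{ex:p} shows that a lower bound on $p$ is needed.
\end{remark}

\begin{remark}[The constant in the rate]\label{rem:const}
The statistical error in \citet[Theorem 1]{BBNW} is $C''\{\oa KL\log N/(\ua^2N)\}^{1/2}$, with $C''$ unspecified. Their fixed-design version calls $C''$ absolute, but its proof produces a factor $1/(1-\phi)$, of order $\kappa$. Theorem~\ref{thm:main} gives $C''=64\sqrt{\kappa/K}$. By Example~\ref{ex:const}, for $K=2$ no choice of step sizes allows $C''=o(\sqrt{\kappa/\log\kappa})$.
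\end{remark}

\begin{remark}[Initialization]
The absolute constant $1/32$ in \eqref{eq:init} replaces the constant $c_\mu$ of \citet{BBNW}, which contains a factor $\exp(-2\os^2B^2)$. The event in Theorem~\ref{thm:main} is the same for all starting values, so $\wh\omega^{(0)}$ may be computed from the data.
\end{remark}

\begin{remark}[Fixed designs]
The proof also applies to a deterministic design whose empirical measure satisfies Assumption~\ref{a:info}. Taking that measure as $\mu$ makes \eqref{eq:embed} below trivial. Assumptions \ref{a:bounded} and \ref{a:design} and condition \eqref{eq:p} can then be dropped. The conclusion holds with probability at least $1-N^{-2}$, once $8\sqrt{L+\log p}$ is replaced by $\max\{1,\max_{i,j}\|X_i-X_j\|/\os\}$ in \eqref{eq:N} and \eqref{eq:init}.
\end{remark}

\newpage
\appendix

Appendix~\ref{app:proof} proves Theorem~\ref{thm:main}, using the Bernstein inequality stated in Appendix~\ref{app:aux}. The examples in Appendix~\ref{app:examples} play no part in the proof.

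\section{Proofs for Section \ref{sec:EM}}\label{app:proof}

Replacing $(x,\theta,\eta_k)$ by $(x/\os,\os\theta,\os^2\eta_k)$ preserves the iteration and the statement of the theorem. We therefore take $\os=1$ and $\us^2=1/\kappa$ throughout this appendix.

Write $A_k,m_k,H_k$ for $A_\theta,m_\theta,H_\theta$ at $\theta=\theta_k^*$, and put $\|f\|_{A_k}^2=A_k[f^2]$. Recall that $g_k^*$ is the posterior probability under $\omega^*$, so that
\[
\pi^*[g_k^*f]=\alpha_k^*A_k[f],\qquad \tau_k^2=g_k^*(1-g_k^*)=\sum_{a\ne k}g_k^*g_a^*.
\]
The Jacobian of $\theta\mapsto m_\theta$ is $H_\theta$. We compare covariance matrices through the identity
\begin{equation}\label{eq:var}
v^\T\mathrm{Cov}(\nu)\,v=\min_{c\in\RR}\nu\big[(v^\T x-c)^2\big].
\end{equation}

\subsection{Convergence for a fixed design and a fixed sample}

Let $D\ge1$, $0\le\rho\le1/(4D)$ and $\beta=\ua/(256K\sqrt\kappa)$. Consider the following conditions, required for all $k\in[K]$ and all affine functions $f:\RR^L\to\RR$:
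\begin{gather}
\max_{i,j}\|X_i-X_j\|\le D,\qquad \frac1{3\kappa}I\preceq H_k\preceq3I,\tag{C1}\label{C1}\\
\big|\wh\pi[g_k^*f]-\alpha_k^*A_k[f]\big|\le\frac{\ua\,\rho}{16\sqrt\kappa}\,\|f\|_{A_k},\tag{C2}\label{C2}\\
\wh\pi[\tau_k^2f^2]\le\beta\,\|f\|_{A_k}^2.\tag{C3}\label{C3}
\end{gather}
They involve no parameter other than $\omega^*$.

\begin{proposition}\label{prop:det}
Assume \eqref{C1}--\eqref{C3}, and let $\eta_k$ and $\phi$ be as in Theorem~\ref{thm:main}. If $d(\wh\omega^{(0)},\omega^*)\le\delta\le1/(4D)$, then $d(\wh\omega^{(t)},\omega^*)\le\phi^t\delta+\rho$ for all $t\ge0$.
\end{proposition}

\begin{proof}
It suffices to show that $d:=d(\omega,\omega^*)\le1/(4D)$ implies
\begin{equation}\label{eq:onestep}
d(\omega^+,\omega^*)^2\le\rho^2+\phi^2\max\{d^2-\rho^2,0\}.
\end{equation}
Indeed, the right side is at most $\max\{d,\rho\}^2$, so the iterates stay within distance $1/(4D)$ of $\omega^*$, and induction gives $d(\wh\omega^{(t)},\omega^*)^2\le\rho^2+\phi^{2t}\delta^2$.

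Fix $k$ and put $\varepsilon=(\rho+d)/(16\sqrt\kappa)\le1/32$. Lemma~\ref{lem:E}(b) below states that
\[
\big|\wh\pi[g_kf]-\alpha_k^*A_k[f]\big|\le\ua\,\varepsilon\,\|f\|_{A_k}\qquad\text{for all affine }f.
\]
Let $y=\wh\pi[g_k\cdot(x-m_k)]$. The choices $f=1$ and $f=y^\T H_k^{-1}(x-m_k)$ give
\begin{equation}\label{eq:two}
|\alpha_k^+-\alpha_k^*|\le\ua\,\varepsilon,\qquad y^\T H_k^{-1}y\le\ua^2\varepsilon^2.
\end{equation}
Since $\varepsilon\le\max\{d,\rho\}/8$ and $\phi^2\ge95/96$, the weights obey the bound in \eqref{eq:onestep}.

For the atoms, put $h=\theta_k-\theta_k^*$ and $\gamma=6\eta_k\alpha_k^*\in(0,1]$. The update \eqref{eq:update} reads
\[
\theta_k^+-\theta_k^*=(I-M)h+\eta_ky,\qquad M=\eta_k\alpha_k^+\int_0^1H_{\theta_k^*+uh}\,du.
\]
By Lemma~\ref{lem:E}(a) the integrand lies between $\frac34H_k$ and $\frac43H_k$, and by \eqref{eq:two} we have $\frac12\le\alpha_k^+/\alpha_k^*\le\frac32$. With \eqref{C1}, this yields
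\[
\frac{\gamma}{48\kappa}I\preceq\frac{\gamma}{16}H_k\preceq M\preceq\frac{\gamma}3H_k\preceq I.
\]
For $0<\lambda\le1$ and real $a,b$, convexity gives $\{(1-\lambda)a+b\}^2\le(1-\lambda)a^2+b^2/\lambda$. We apply this to each coordinate in an eigenbasis of $M$, and then use \eqref{eq:two} and $\eta_k\ua\le\gamma/6$:
\[
\|\theta_k^+-\theta_k^*\|^2\le h^\T(I-M)h+\eta_k^2\,y^\T M^{-1}y
\le\Big(1-\frac{\gamma}{48\kappa}\Big)d^2+\gamma\varepsilon^2.
\]
As $\varepsilon^2\le(\rho^2+d^2)/(96\kappa)$, the right side is at most $\rho^2+\{1-\gamma/(96\kappa)\}(d^2-\rho^2)$. Since $0<1-\gamma/(96\kappa)\le\phi^2$, this proves \eqref{eq:onestep}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: random design}

Take
\begin{equation}\label{eq:Drho}
D=8\sqrt{L+\log p},\qquad \rho=64\sqrt{\frac{\kappa\,\oa L\log N}{\ua^2N}}.
\end{equation}
For large $C$, condition \eqref{eq:N} implies
\begin{equation}\label{eq:Nuse}
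\rho\le\frac1{4D},\qquad \zeta:=\frac{4\kappa D^2\log N}{N}\le\frac{\beta}{100},\qquad N\ge7KL.
\end{equation}
By Lemmas \ref{lem:design} and \ref{lem:overlap} below, the design satisfies \eqref{C1} and the overlap bound \eqref{eq:overlap} with probability at least $1-p^{-2}$. For any such design, Lemma~\ref{lem:sample} gives \eqref{C2} and \eqref{C3} with conditional probability at least $1-N^{-2}$. Proposition~\ref{prop:det} then gives \eqref{eq:rate}.\qed

\subsection{The key lemma: stability of the E-step}

\begin{lemma}\label{lem:E}
Assume \eqref{C1}--\eqref{C3}, and let $k\in[K]$.
\begin{enumerate}
\item[(a)] If $\|\theta-\theta_k^*\|\le1/(4D)$, then $\frac34H_k\preceq H_\theta\preceq\frac43H_k$.
\item[(b)] If $d=d(\omega,\omega^*)\le1/(4D)$, then for all affine $f$,
\[
\big|\wh\pi[g_kf]-\alpha_k^*A_k[f]\big|\le\frac{\ua\,(\rho+d)}{16\sqrt\kappa}\,\|f\|_{A_k}.
\]
\end{enumerate}
\end{lemma}

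\begin{proof}
(a) The density of $A_\theta$ with respect to $A_k$ is $e^{u-c}$, where
\[
u(x)=(\theta-\theta_k^*)^\T(x-m_k),\qquad c=\log A_k[e^u].
\]
On the design, $u$ takes its values in an interval of length at most $1/4$. This interval contains both $A_k[u]=0$ and $c$. Hence $|u|\le1/4$ and $|u-c|\le1/4$. The density therefore lies in $[3/4,4/3]$, and (a) follows from \eqref{eq:var}.

(b) Take $\theta=\theta_k$ above, and consider the affine function
\[
\ell_k(x)=\log\frac{\alpha_kA(x;\theta_k)}{\alpha_k^*A(x;\theta_k^*)}=\log\frac{\alpha_k}{\alpha_k^*}+u(x)-c.
\]
Since $|\alpha_k/\alpha_k^*-1|\le d\le1/4$, the first term is at most $4d/3$ in absolute value. Jensen's inequality and $e^u\le1+u+u^2$ give $0\le c\le A_k[u^2]\le3d^2$. So, for every $k$,
\begin{equation}\label{eq:ell}
\max_j|\ell_k(X_j)|\le\tfrac13+\tfrac14<\log2,\qquad
\|\ell_k\|_{A_k}\le\tfrac43d+\sqrt3\,d+3d^2\le4d.
\end{equation}
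Bayes' formula gives $g_k=g_k^*e^{\ell_k}/\sum_ag_a^*e^{\ell_a}$. On the design each $e^{\ell_a}$ lies in $[1/2,2]$, so
\[
|g_k-g_k^*|=\frac{\big|\sum_{a\ne k}g_k^*g_a^*(e^{\ell_k}-e^{\ell_a})\big|}{\sum_ag_a^*e^{\ell_a}}
\le4\sum_{a\ne k}g_k^*g_a^*\big(|\ell_k|+|\ell_a|\big)
\le4\,\tau_k\sum_{a=1}^K\tau_a|\ell_a|.
\]
The last step uses $\sum_{a\ne k}g_k^*g_a^*=\tau_k^2$ and, for $a\ne k$, $g_k^*g_a^*\le\min\{\tau_k^2,\tau_a^2\}\le\tau_k\tau_a$. This is \eqref{eq:key}. By the Cauchy--Schwarz inequality, \eqref{C3} and \eqref{eq:ell},
\begin{equation}\label{eq:lip}
\big|\wh\pi[(g_k-g_k^*)f]\big|
\le4\sum_{a=1}^K\sqrt{\wh\pi[\tau_k^2f^2]\;\wh\pi[\tau_a^2\ell_a^2]}
\le16K\beta d\,\|f\|_{A_k}=\frac{\ua\,d}{16\sqrt\kappa}\,\|f\|_{A_k}.
\end{equation}
Adding \eqref{C2} proves (b).
\end{proof}

\subsection{Verification of the three conditions}

Let $\wh\mu$ be the empirical measure of the design. Put $w_\theta(x)=e^{\theta^\T x-\psi(\theta)}$ and $d\mu_\theta=w_\theta\,d\mu$. The probability measure $\mu_\theta$ has mean $\nabla\psi(\theta)$ and covariance $\nabla^2\psi(\theta)$. Let
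\[
\Theta=\big\{(\theta_a^*+\theta_k^*)/2:\ a,k\in[K]\big\},
\]
a set of at most $K^2$ points that includes the true atoms.

\subsubsection{Concentration of the design}

\begin{lemma}\label{lem:design}
Under Assumptions \ref{a:weights}--\ref{a:info}, \eqref{eq:sep} and \eqref{eq:p}, with probability at least $1-p^{-2}$ we have $\max_j\|X_j\|\le4\sqrt{L+\log p}$ and
\begin{equation}\label{eq:embed}
\tfrac12\,\mu_\theta[f^2]\le\wh\mu[w_\theta f^2]\le\tfrac32\,\mu_\theta[f^2]
\qquad\text{for all $\theta\in\Theta$ and all affine $f$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $X\sim\mu$, and let $G$ be an independent standard normal vector. Gaussian linearization, as in \citet{HKZ}, gives
\[
\EE e^{\|X\|^2/4}=\EE e^{G^\T X/\sqrt2}\le\EE e^{\|G\|^2/4}=2^{L/2}.
\]
By Markov's inequality and a union bound, the first claim fails with probability at most $p^{-3}$.

Since $\Delta\le2B$ and $K\ge2$, condition \eqref{eq:sep} implies $1\le\kappa\le B^2$ and $K\le e^{B^2}$. Put
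\[
q=\frac{\sqrt{\log p}}{B},\qquad S=e^{B\sqrt{\log p}}=e^{qB^2}=p^{1/q}.
\]
Then \eqref{eq:p} reads $p\ge LS^C$. In particular $q\ge C$, $S\ge e^C$, $K\le S$ and $\log p\le S^2$.

Fix $\theta\in\Theta$ and define
\[
\xi=\sqrt{w_\theta(X)}\,\Big(1,\ \{\nabla^2\psi(\theta)\}^{-1/2}\big(X-\nabla\psi(\theta)\big)\Big)\in\RR^{L+1}.
\]
Define $\xi_j$ in the same way from $X_j$. Then $\EE\xi\xi^\T=I$, and \eqref{eq:embed} at $\theta$ says that $\|p^{-1}\sum_j\xi_j\xi_j^\T-I\|\le1/2$.

We first bound a moment of $\xi$. The function $\psi$ is convex and nonnegative, so $h^\T\nabla\psi(\theta)\le\psi(\theta+h)\le2B^2$ whenever $\|h\|=B$. Thus $\|\nabla\psi(\theta)\|\le2B$, and
\[
\|\xi\|^2\le e^{\theta^\T X}\big\{1+\kappa(\|X\|+2B)^2\big\}\le9B^4e^{\theta^\T X}(1+\|X\|^2).
\]
By Assumption~\ref{a:design}, the $L^{2q}$ norm of $e^{\theta^\T X}$ is at most $S$. Each coordinate of $X$ has $L^{4q}$ norm at most an absolute constant times $\sqrt q$ \citep[Proposition 2.5.2]{Ver}. The inequalities of H\"older and Minkowski now give, for an absolute constant $c$,
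\[
\big(\EE\|\xi\|^{2q}\big)^{1/q}\le c\,qB^4LS\le LS^2,
\]
where the last step uses $S\ge q^2B^4/2$ and $q\ge C$. With $T=LS^7\le p$, it follows that $\EE(\|\xi\|^2/T)^q\le p^{-5}$. Hence
\[
\PP\{\|\xi\|^2>T\}\le p^{-5},\qquad \EE\big[\|\xi\|^2\,1\{\|\xi\|^2>T\}\big]\le Tp^{-5}\le\tfrac14.
\]

The truncated matrix $W=\xi\xi^\T1\{\|\xi\|^2\le T\}$ thus satisfies $\|\EE W-I\|\le1/4$, $\|W\|\le T$ and $\EE W^2\preceq TI$. Apply Lemma~\ref{lem:bern} with $b=v=T$ and $u=6\log p$. Since $Tu/p\le6S^{9-C}$, the deviation bound is at most $1/4$ for large $C$. Allowing for the event that some $\xi_j$ is truncated, \eqref{eq:embed} fails at $\theta$ with probability at most $2(L+1)p^{-6}+p^{-4}\le3p^{-4}$. Finally $|\Theta|\le S^2\le p/3$, so the two claims together fail with probability at most $2p^{-3}\le p^{-2}$.
\end{proof}

\subsubsection{Overlap of the components}

\begin{lemma}\label{lem:overlap}
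Under Assumptions \ref{a:weights}, \ref{a:sep} and \ref{a:info}, \eqref{eq:sep} and \eqref{eq:embed}, we have $(3\kappa)^{-1}I\preceq H_k\preceq3I$ and
\begin{equation}\label{eq:overlap}
\pi^*[\tau_k^2f^2]\le\frac\beta2\,\|f\|_{A_k}^2\qquad\text{for all $k\in[K]$ and all affine $f$.}
\end{equation}
\end{lemma}

\begin{proof}
Write $w_k$ and $\mu_k$ for $w_\theta$ and $\mu_\theta$ at $\theta=\theta_k^*$. Taking $f=1$ in \eqref{eq:embed} gives $\frac12\le\wh\mu[w_k]\le\frac32$. Since $A_k[f^2]=\wh\mu[w_kf^2]/\wh\mu[w_k]$, we obtain
\begin{equation}\label{eq:three}
\tfrac13\,\mu_k[f^2]\le A_k[f^2]\le3\,\mu_k[f^2].
\end{equation}
The bounds on $H_k$ follow from \eqref{eq:var} and Assumption~\ref{a:info}.

Fix $a\ne k$, and put $\theta=(\theta_a^*+\theta_k^*)/2$ and $s=\|\theta_a^*-\theta_k^*\|\ge\Delta$. Assumption~\ref{a:info}, applied along the segment between the two atoms, gives
\[
\psi(\theta)\le\frac{\psi(\theta_a^*)+\psi(\theta_k^*)}2-\frac{s^2}{8\kappa},\qquad
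\|\nabla\psi(\theta)-\nabla\psi(\theta_k^*)\|\le\frac s2.
\]
The first inequality says that $\sqrt{w_kw_a}\le e^{-s^2/(8\kappa)}w_\theta$. The density of $\alpha_k^*A_k$ with respect to $\wh\mu$ is $r_k=\alpha_k^*w_k/\wh\mu[w_k]\le2\oa w_k$. Using $\sum_ir_i\ge2\sqrt{r_kr_a}$ and then \eqref{eq:embed}, we find
\[
\pi^*[g_k^*g_a^*f^2]=\wh\mu\Big[\frac{r_kr_a}{\sum_ir_i}f^2\Big]
\le\oa\,\wh\mu\big[\sqrt{w_kw_a}\,f^2\big]\le\tfrac32\,\oa\,e^{-s^2/(8\kappa)}\mu_\theta[f^2].
\]
Write $f=c+v^\T(x-\nabla\psi(\theta_k^*))$. Then $c^2+\|v\|^2\le\kappa\mu_k[f^2]\le3\kappa\|f\|_{A_k}^2$, so
\[
\mu_\theta[f^2]\le\Big(|c|+\frac s2\|v\|\Big)^2+\|v\|^2
\le\Big(2+\frac{s^2}4\Big)(c^2+\|v\|^2)\le12\kappa^2e^{s^2/(16\kappa)}\|f\|_{A_k}^2.
\]
Combining the last two displays and summing over $a\ne k$ gives
\[
\pi^*[\tau_k^2f^2]\le18K\oa\,\kappa^2e^{-\Delta^2/(16\kappa)}\,\|f\|_{A_k}^2.
\]
By \eqref{eq:sep}, $e^{-\Delta^2/(16\kappa)}\le(K\kappa\oa/\ua)^{-C/16}$. As $K\ge2$, this proves \eqref{eq:overlap} for large $C$.
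\end{proof}

\subsubsection{Concentration of the sample}

\begin{lemma}\label{lem:sample}
Fix a design satisfying \eqref{C1} and \eqref{eq:overlap}. Let $\rho$ be as in \eqref{eq:Drho}, and assume \eqref{eq:Nuse}. Then \eqref{C2} and \eqref{C3} hold with probability at least $1-N^{-2}$.
\end{lemma}

\begin{proof}
Fix $k$ and let $z(x)=(1,H_k^{-1/2}(x-m_k))$, so that $A_k[zz^\T]=I$. Every affine function is of the form $f=h^\T z$, with $\|f\|_{A_k}=\|h\|$. The mean $m_k$ lies in the convex hull of the design, so $\|z\|^2\le1+3\kappa D^2\le R^2:=4\kappa D^2$ on the design. Let $Y\sim\pi^*$. We apply Lemma~\ref{lem:bern} twice, with $u=3\log N$.

The vector $W=g_k^*(Y)z(Y)$ has mean $\alpha_k^*A_k[z]$, and it satisfies $\|W\|\le R$ and $\EE\|W\|^2\le\alpha_k^*(L+1)\le2\oa L$. Since $\zeta=R^2\log N/N\le\oa/100$, we get
\[
\big\|\wh\pi[g_k^*z]-\alpha_k^*A_k[z]\big\|
\le\sqrt{\frac{12\,\oa L\log N}N}+4\sqrt{\frac{\zeta\log N}N}
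\le4\sqrt{\frac{\oa L\log N}N}=\frac{\ua\,\rho}{16\sqrt\kappa}.
\]
This is \eqref{C2}.

The positive semidefinite matrix $W=\tau_k^2(Y)z(Y)z(Y)^\T$ satisfies $\|W\|\le R^2$ and, by \eqref{eq:overlap}, $\|\EE W\|\le\beta/2$. Thus $\|\EE W^2\|\le R^2\beta/2$, and we get
\[
\big\|\wh\pi[\tau_k^2zz^\T]\big\|\le\frac\beta2+\sqrt{3\beta\zeta}+4\zeta\le\beta.
\]
This is \eqref{C3}. Summed over $k$, the failure probabilities are at most $K(3L+4)N^{-3}\le N^{-2}$.
\end{proof}

\section{Examples for the remarks in Section \ref{sec:EM}}\label{app:examples}

\begin{example}[The square in the separation condition]\label{ex:sep}
Let $L=1$ and $K=2$, let $\mu$ be uniform on $\{-s,s\}$, and take equal weights and atoms $\pm1/s$. The assumptions hold with $\ua=\oa=1/2$, $\os=s$ and $\us=s/2$. Thus $\kappa=4$, while $\us^2\Delta=s/2$ is as large as we please.

Fix any $\delta>0$ and any design containing both values. The probability $\pi_\omega(\{s\})$ is continuous in $\omega$ and strictly increasing in $\theta_1$. With $\alpha=\alpha^*$ and $\theta_2=\theta_2^*$, its values at $\theta_1=\theta_1^*\pm\delta/s$ lie strictly on either side of $\pi^*(\{s\})$. This remains true for a fixed $\alpha'\ne\alpha^*$ close enough to $\alpha^*$. So, with probability tending to one as $N\to\infty$, some $\omega$ with weights $\alpha'$ and $d(\omega,\omega^*)\le\delta$ satisfies $\pi_\omega=\wh\pi$. This $\omega$ is a fixed point of \eqref{eq:update} for all step sizes, and its distance from $\omega^*$ does not tend to zero.
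\end{example}

\begin{example}[Too few support points]\label{ex:p}
If $p\le L$, some unit vector $v$ is orthogonal to all differences $X_i-X_j$. The update \eqref{eq:update} leaves $v^\T\theta_k$ unchanged. An initial error in the direction $v$ therefore persists for all $t$ and $N$.
\end{example}

\begin{example}[Dependence on the condition number]\label{ex:const}
Let $L=1$, $K=2$ and $\mu=\mathcal N(0,s^{-2})$, where the integer $s$ tends to infinity. Take equal weights, atoms $\pm s^3$, $p=\lceil\exp(s^7)\rceil$ and $N=s^{12}$. For large $s$, the hypotheses of Theorem~\ref{thm:main} hold with $\ua=\oa=1/2$, $\os=1$ and $\us=1/s$, so that $\kappa=s^2$. The unsquared separation condition holds as well.

Let $f=(x-m_1)/\sqrt{H_1}$. On the event used to prove the theorem, $H_1\le3/s^2$ by \eqref{eq:three}. Hence \eqref{eq:lip} and Lemma~\ref{lem:E}(a) give, whenever $d=d(\omega,\omega^*)\le1/(4D)$,
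\begin{equation}\label{eq:drift}
\frac{\theta_1^+-\theta_1}{\eta_1\sqrt{H_1}}=\wh\pi[g_1^*f]+O(d/s).
\end{equation}
For a design as in Lemma~\ref{lem:design}, the variable $g_1^*(Y)f(Y)$ is centered, is bounded by $R=o(\sqrt N)$, and has variance $\frac12-\pi^*[\tau_1^2f^2]\ge\frac14$. By the Berry--Esseen theorem, for large $s$ we have both \eqref{eq:drift} and $|\wh\pi[g_1^*f]|\ge1/(4\sqrt N)$ with probability at least $1/2$.

On this event, suppose that $\limsup_td(\wh\omega^{(t)},\omega^*)<cs/\sqrt N$ for a small absolute constant $c$. Since $s/\sqrt N=o(1/D)$, equation \eqref{eq:drift} applies for all large $t$. The increments of $\wh\theta_1^{(t)}$ then have a fixed sign and are bounded away from zero, which contradicts the boundedness of the iterates. So the limit superior is at least $c\sqrt{\kappa/N}$, whatever the step sizes. As $\log N=6\log\kappa$, the constant $C''$ of Remark~\ref{rem:const} must be at least of order $\sqrt{\kappa/\log\kappa}$.
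\end{example}

\section{An auxiliary lemma}\label{app:aux}

The following form of the matrix Bernstein inequality is Corollary 6.2.1 of \citet{Tropp}. The second assertion follows from the first by solving a quadratic equation.

\begin{lemma}\label{lem:bern}
Let $W$ be a random $n_1\times n_2$ matrix with $\|W\|\le b$ and $\max\{\|\EE WW^\T\|,\|\EE W^\T W\|\}\le v$. Let $\overline W$ be the average of $n$ independent copies of $W$. Then, for all $r\ge0$,
\[
\PP\big\{\|\overline W-\EE W\|\ge r\big\}\le(n_1+n_2)\exp\Big(-\frac{nr^2/2}{v+2br/3}\Big).
\]
Consequently, for every $u>0$, with probability at least $1-(n_1+n_2)e^{-u}$,
\[
\|\overline W-\EE W\|\le\sqrt{\frac{2vu}n}+\frac{4bu}{3n}.
\]
\end{lemma}

\end{document}
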